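# The Least Power Loss of Zero-Bias Active Magnetic Bearings with Input Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the least worst-case power loss per unit load of an active magnetic bearing (AMB) under voltage saturation. The model has a rigid rotor, forces quadratic in the fluxes, no coil resistance in the dynamics, and any number of axes and coils. Over continuous time-invariant controllers that stabilize the zero-flux equilibrium, the infimum is $1/\kappa$, where $\kappa$ is a topological max–min constant of the force law. If $\kappa=0$, no such controller exists. If $\kappa>0$, the infimum is approached by static feedbacks of arbitrarily small amplitude that give input-to-state stability with respect to the load. We also find the infimum over unrestricted controllers and, for small loads, treat stabilizable linear rotor models without exponentially growing modes. For the symmetric $N$-pole radial bearing, $\kappa$ is $\cos(\pi/N)$ for even $N\ge4$, $\cos(2\pi/N)$ for odd $N\ge5$, and $0$ for $N=3$.

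## 1 Introduction

An active magnetic bearing holds a rotor in place with electromagnets. Both the force and the heat that it produces are quadratic in the magnetic flux, and the amplifier voltage limits how fast the flux can change. The force therefore responds slowly near zero flux. A bias flux restores the response at the price of a permanent power loss.

Many designs reduce this loss. For a single axis, there are zero-bias and low-bias laws [19], laws with a decaying bias [17], and optimized current allocations under a voltage limit [9]. Tsiotras and Arcak [18] obtained global stability with bounded voltage. Mazenc, de Queiroz, Malisoff and Gao [12], whose paper is our starting point, did so with an explicit global control Lyapunov function (CLF). Their law may become singular at zero bias. For coupled multi-axis actuators, Maslen and Meeker [11, 13, 14] studied inverses of the quadratic force law, including the role of force-free fluxes and the special difficulty of three poles. These works raise a question that, to our knowledge, has not been answered: how small can the loss be made by *any* stabilizing feedback?

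We answer this question for every quadratic force law, measuring the worst-case mean loss per unit load. One might expect the answer to be the cost of carrying the worst constant load with the best flux. That value can be approached if the controller contains a running phase. For continuous time-invariant controllers that stabilize an equilibrium, the exact answer is a different number, $1/\kappa$. It is about $2.6$ times larger for a five-pole bearing, and infinite for a three-pole bearing. Neither value depends on the voltage limit. We also obtain a necessary and sufficient condition, $\kappa>0$, for continuous stabilization at zero bias.

The necessity of $\kappa>0$ is a form of Coron's obstruction [2], and our lower bound is a quantitative version of his index argument. The closest quantitative result we know is that of Christopherson and Jafari [1], who derive lower bounds on feedback growth from Brockett's openness condition. Openness does not detect the five-pole gap.

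Our main work is the matching construction. Backstepping, including its homogeneous version [4], starts from a continuous virtual control, which the definition of $\kappa$ does not supply. We build a Lyapunov function directly from a cycle of fluxes. This step adapts Wilson's use of disjoint transversals [20] and the idea, familiar from the h-principle [7], of moving troublesome cells into a harmless region.

Section 2 gives the model and defines $\kappa$. Section 3 evaluates $\kappa$ in several cases and proves the key lemma. Section 4 contains the main theorems, Section 5 treats $N$-pole bearings, and Section 6 concludes.

## 2 AMB Model and Problem Statement

Consider
$$\ddot y=Q(\phi)+d,\qquad \dot\phi=u,\qquad |u|\le v. \tag{1}$$
Here $y\in\mathbb R^n$ is the rotor displacement multiplied by the inertia matrix, $\phi\in\mathbb R^m$ lists the independent fluxes, $u$ is the scaled voltage, and $d$ is a bounded measurable load. Each component of $Q$ is a quadratic form, and $\|Q\|=\max_{|\phi|=1}|Q(\phi)|$. The power loss is a positive definite quadratic form in the fluxes, and we choose coordinates in which it is $|\phi|^2$.

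As in [12], the dynamics ignore coil resistance, iron saturation and the finite air gap. Before its switching rule is imposed, the bearing of [12] is the case $Q(\phi)=\phi_1^2-\phi_2^2$.

A controller has *loss gain at most $\gamma$* if, for every load, every closed-loop solution exists for all $t\ge0$, has $(y,\dot y)$ bounded, and satisfies
$$\limsup_{t\to\infty}\frac1t\int_0^t|\phi|^2\le\gamma\|d\|_\infty. \tag{2}$$
A *stationary controller* has the form
$$u=u(y,\dot y,\phi,\xi,d),\qquad \dot\xi=\Xi(y,\dot y,\phi,\xi,d),\qquad \xi\in\mathbb R^l,\quad l\ge0,$$
where $u$ and $\Xi$ are continuous and the closed-loop origin is locally asymptotically stable for $d=0$. Our lower bound thus covers dynamic controllers that measure the load. The controllers we construct do not measure it.

Let $S$ be the unit sphere of $\mathbb R^n$. For $p\in S$, let $Q_p$ be the symmetric matrix of the form $p\cdot Q$, with eigenvalues $\lambda_1(p)\ge\dots\ge\lambda_m(p)$. Put
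$$\kappa_0=\max\{0,\min_S\lambda_1\}.$$

For $n\ge2$, a *flux cycle* is a continuous map $g:M\to\mathbb R^m\setminus Q^{-1}(0)$ such that

- $M$ is a closed oriented $(n-1)$-manifold, possibly disconnected, with stably trivial tangent bundle;
- the force direction $Q(g)/|Q(g)|:M\to S$ has degree one.

Stable triviality is automatic for $n\le4$. For $n=1$, a flux cycle is a pair of fluxes producing forces of opposite signs. Define
$$\kappa=\sup_{\text{flux cycles }g}\ \min_M\frac{|Q(g)|}{|g|^2}, \tag{3}$$
with $\kappa=0$ if there is no flux cycle. We set $1/0=\infty$.

## 3 Preliminary Results

For $c>0$, a *$c$-section* is a continuous map $g:S\to S^{m-1}$ with $p\cdot Q(g(p))>c$. Its force direction is homotopic to the identity, so its existence implies $\kappa>c$.

**Lemma 1.**

(i) We have $\kappa\le\kappa_0$, with equality if $n=1$. If $m\ge n$, then $\kappa\ge\min_S\lambda_n$.

(ii) If $\kappa>0$, then $m\ge n+1$ and $Q(b)=0$ for some $b\ne0$. Conversely, $\kappa>0$ if $Q(b)=0$ and $DQ(b)$ is onto for some $b$. Hence, for almost every $Q$, we have $\kappa>0$ exactly when some nonzero flux produces no force.

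(iii) Let $n=2\le m$. Suppose that $\lambda_1$ is everywhere simple and that its unit eigenvector changes sign when continued once around $S$. Then
$$\kappa=\min\big\{\kappa_0,\ \max\{0,\max_S\lambda_2\}\big\}.$$
In all other cases, $\kappa=\kappa_0$.

*Proof.* (i) The force directions of a cycle cover $S$, so $\kappa\le\kappa_0$. For $n=1$, the two extreme eigenvectors give equality.

Let $0<c<\min_S\lambda_n$, and let $\beta$ be smooth, positive on $(c,\infty)$ and zero elsewhere. The matrices $\beta(Q_p)$ depend smoothly on $p$ and have rank at least $n$. The union of their kernels is covered by finitely many smooth images of manifolds of dimension $(n-1)+(m-n)<m$. Choose $b$ outside this union. Normalizing $\beta(Q_p)b$ gives a $c$-section.

(ii) The case $n=1$ is immediate. Let $n\ge2$, and let $Z$ be the set of unit zeros of $Q$. The force direction of a cycle factors through $S^{m-1}\setminus Z$. The group $H_{n-1}$ of this space vanishes if $m<n$, if $m=n$ and $Z\ne\emptyset$, or if $m>n$ and $Z=\emptyset$. If $m=n$ and $Z=\emptyset$, then $Q/|Q|$ is an even map of spheres and has even degree. So a cycle requires $m>n$ and $Z\ne\emptyset$.

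Conversely, if $Q(b)=0$ and $DQ(b)L=I$, then $Q(b+\varepsilon Lp)=\varepsilon p+O(\varepsilon^2)$, which gives a cycle for small $\varepsilon>0$. By parametric transversality, all nonzero zeros of almost every $Q$ are regular.

(iii) Fix $0<c<\kappa_0$. The set $F_p=\{\phi\in S^{m-1}:p\cdot Q(\phi)>c\}$ deformation retracts onto the unit sphere of the sum of the eigenspaces with eigenvalue above $c$. It is connected if $\lambda_2(p)>c$, and otherwise has two antipodal components.

Suppose that $\lambda_2(p_0)>c$ for some $p_0$. Starting at $p_0$, divide $S$ into short closed arcs, on each of which a fixed vector lies in $F_p$. Choose the signs of these vectors successively so that consecutive ones can be joined in the fiber over their common endpoint. The last can be joined to the first because $F_{p_0}$ is connected. Each joining path also lies in nearby fibers, so we obtain a $c$-section.

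Suppose instead that $\lambda_2\le c$ everywhere. Then $\lambda_1$ is simple, and the components of the $F_p$ form the double cover of $S$ by unit top eigenvectors. If this cover is trivial, it provides a $c$-section. Otherwise every loop of pairs $(p,\phi)$ with $\phi\in F_p$ has even degree over $S$, so $\kappa\le c$. These alternatives give the formula. ∎

The next lemma is the key step. It requires no section.

**Lemma 2.** Let $0<c<\kappa$ and
$$E=\{(p,\phi)\in S\times\mathbb R^m:\ |\phi|<1,\ p\cdot Q(\phi)>c\}.$$
There are $R\ge1$ and a smooth $W:S\times\mathbb R^m\to(0,\infty)$ such that $W=|\phi|^2$ for $|\phi|\ge R$ and $\nabla_\phi W\ne0$ outside $E$.

**Remark 3.** If a $c$-section exists, as it does for $n\le2$, there is a formula for $W$. Smooth and shrink the section slightly, so that its graph lies in $E$. Let $\chi:\mathbb R^m\to[0,1]$ be smooth, equal to $1$ on the ball of radius $1/2$, and supported in the unit ball. For $\omega>0$ and large $R$, the function
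$$W=|\phi|^2+\chi(\phi/R)\big(|g|^2-2g\cdot\phi+\omega\big) \tag{4}$$
is positive, and its only critical point in $\phi$ is $g$. Indeed, it equals $|\phi-g|^2+\omega$ for $|\phi|\le R/2$, and elsewhere its gradient is $2\phi+O(1)$, uniformly in $R$.

*Proof of Lemma 2.* By Remark 3 we may assume $n\ge2$. Then $m\ge n+1\ge3$. We use Whitney's general position theorems and the Pontryagin construction [8, 16].

*Step 1: a vector field whose zeros lie in $E$.* We construct a smooth $w:S\times\mathbb R^m\to\mathbb R^m$ that vanishes only in $E$ and equals $\phi$ for $|\phi|\ge R_0$, for some $R_0$.

Take a cycle with $|Q(g)|>c|g|^2$, and normalize $|g|$ to a constant slightly below $1$. Then $(Q(g)/|Q(g)|,g)$ maps $M$ into $E$, with degree one over $S$. Let $X=S\times\{|\phi|\le2\}$. Let $\Sigma=S\times\{2e_1\}$, framed in $\partial X$ as a level set of $\phi/|\phi|$.

The manifold $X$ is stably parallelizable and homotopy equivalent to $S^{n-1}$. Its framed bordism group in dimension $n-1$ is the direct sum of $\mathbb Z$, detected by degree, and the classes of constant maps. Frame $M$ so that its degree agrees with that of $\Sigma$, and add to $M$ suitable components mapped to one point of $E$. We then have a compact $n$-manifold $\mathcal N$ with boundary $M\sqcup\Sigma$ and a map $\iota:\mathcal N\to X$ extending the given maps. Its stable normal bundle has a trivialization that extends the framing of $\Sigma$.

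Since $\dim X\ge2n$, we may take $\iota$ to be an immersion with finitely many double points. We may also arrange that it meets $\partial X$ only along $\Sigma$, transversally, and that $\iota(M)\subset E$ still holds.

Delete one interior point from each component of $\mathcal N$. Relative to $\Sigma$, the remainder has the homotopy type of a complex of dimension at most $n-1$. The normal bundle has rank $m-1$, and the Stiefel manifolds $O(m-1+j)/O(m-1)$ are $(m-2)$-connected, with $m-2\ge n-1$. Hence the framing of $\Sigma$ extends to an actual normal framing on the remainder.

Let $F$ be the finite set of images of the deleted points and the double points. Then $\iota(\mathcal N)\setminus(\iota(M)\cup F)$ is a properly embedded framed submanifold of $X\setminus(\iota(M)\cup F)$, of codimension $m-1$. The Pontryagin construction gives a map
$$X\setminus(\iota(M)\cup F)\to S^{m-1}$$
whose restriction to $\partial X$ is homotopic to $\phi/|\phi|$. Extend it outward by this homotopy. Multiply it by a continuous function that vanishes exactly on $\iota(M)\cup F$ and equals $|\phi|$ for large $\phi$.

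The complement of $\iota(M)$ in $S\times\mathbb R^m$ is connected. So a compactly supported diffeomorphism fixes $\iota(M)$ and carries $F$ into $E$. Precompose our map with the inverse of this diffeomorphism. A sufficiently close smooth approximation, unchanged for large $\phi$, is the required $w$.

*Step 2: a flow whose forward orbits all meet $E$.* Consider $\dot p=0$, $\dot\phi=-w(p,\phi)$. Every forward orbit enters $S\times\{|\phi|\le R_0\}$. Let $Y\subset E$ be a compact neighborhood of the zero set of $w$. It meets the fiber over every $p$, because $w(p,\cdot)$ has degree one.

Cover $(S\times\{|\phi|\le R_0\})\setminus\operatorname{int}Y$ by compact sets $\Gamma_1,\dots,\Gamma_J$, small enough that the following hold for each $j$.

1. There are $t_j>0$ and an orthonormal basis in which every coordinate of $\phi$ is strictly monotone along each orbit segment of duration $t_j$ starting in $\Gamma_j$. Call the projections of these segments to $\mathbb R^m$ the *$j$-arcs*.
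2. There are a compact $U_j\subset S$ and a bounded open $O_j\subset\mathbb R^m$ with $\Gamma_j\subset\operatorname{int}U_j\times\mathbb R^m$ and $U_j\times O_j\subset E$. Moreover, $O_j$ contains the nonempty compact set
$$Y_j=\{\phi:(p,\phi)\in Y\text{ for some }p\in U_j\}.$$

By compactness, we can fix $\delta>0$ below the diameters of all the arcs and below all the distances $\operatorname{dist}(Y_j,\mathbb R^m\setminus O_j)$.

We first choose finite families $\mathcal C_j$ of closed cubes in $\mathbb R^m$ such that every $j$-arc meets a cube of $\mathcal C_j$. All cubes of all families will be pairwise disjoint and of diameter below $\delta$.

Suppose that the earlier families have been chosen. A $j$-arc is connected and has diameter above $\delta$, so the earlier cubes do not cover it. By compactness, there is $\delta'\in(0,\delta)$ such that every $j$-arc has a point at distance more than $\delta'$ from them. Take a grid aligned with the $j$th basis, with cells of diameter below $\delta'$. A $j$-arc meets the grid hyperplanes at finitely many times, so it meets an open cell that misses the earlier cubes. By compactness again, finitely many closed cubes, lying in distinct open cells of this kind, meet all $j$-arcs. These form $\mathcal C_j$.

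Next consider in turn each cube $\Delta\in\mathcal C_j$ that is not contained in $O_j$. It misses $Y_j$, by the choice of $\delta$. Since $m\ge3$, the complement of the other cubes and of finitely many polygonal paths is connected. This complement meets $O_j$, which contains a ball of radius $\delta$. So a polygonal path joins $\Delta$ to $O_j$ while avoiding the other cubes and the earlier paths. If it meets $Y_j$, stop it shortly before it first does so, when it is already in $O_j$.

Thicken each such cube and its path to a bounded connected open set $\mathcal O_\Delta$ that misses $Y_j$. Make these sets disjoint from each other and from the remaining cubes. Contracting $\Delta$ and sliding it along the path gives a smooth isotopy $\psi_\Delta^t$, compactly supported in $\mathcal O_\Delta$, with $\psi^0_\Delta=\mathrm{id}$ and $\psi^1_\Delta(\Delta)\subset O_j$.

Choose smooth $\chi_j:S\to[0,1]$, supported in $U_j$ and equal to $1$ on the projection of $\Gamma_j$. Define
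$$\Psi(p,\phi)=\big(p,\psi_\Delta^{\chi_j(p)}(\phi)\big)\qquad\text{for }\phi\in\mathcal O_\Delta,\ \Delta\in\mathcal C_j,$$
and let $\Psi$ be the identity elsewhere. This is a compactly supported diffeomorphism that fixes $Y$. It maps $\{p\}\times\Delta$ into $E$ whenever $\Delta\in\mathcal C_j$ and $p$ lies in the projection of $\Gamma_j$.

Every forward orbit meets $Y$ or some $\Gamma_j$, and therefore meets $\Psi^{-1}(E)$. Conjugating by $\Psi$ gives a flow $\Phi_t$ whose forward orbits all meet $E$. Its generator $\mathcal X$ has no $p$-component, and equals $-\phi$ for $|\phi|\ge R_1$, for some $R_1\ge1$.

*Step 3: averaging.* By compactness, there are $t_*>0$ and a smooth $\psi\ge0$ supported in $E$ such that $\int_0^{t_*}\psi(\Phi_tz)\,dt\ge t_*$ for all $z\in S\times\{|\phi|\le2R_1\}$. Put
$$W_0(z)=\int_0^{t_*}(t/t_*-1)\,\psi(\Phi_tz)\,dt.$$
Integration by parts gives
$$\mathcal XW_0(z)=\psi(z)-\frac1{t_*}\int_0^{t_*}\psi(\Phi_tz)\,dt.$$
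So $\mathcal XW_0\le-1$ at points outside $E$ with $|\phi|\le2R_1$.

Let $\beta$ be smooth, positive and constant on $[0,R_1]$, nondecreasing, and equal to $t^2$ for $t\ge2R_1$. With $\chi$ as in Remark 3 and $R=4R_1$, set
$$W=\beta(|\phi|)+\varepsilon\chi(\phi/R)W_0.$$
For small $\varepsilon>0$, we have $W>0$ everywhere and $\mathcal XW<0$ outside $E$. Hence $\nabla_\phi W\ne0$ outside $E$. ∎

Extend $W$ to all $p\in\mathbb R^n$ by $W(t^2p,t\phi)=t^2W(p,\phi)$ for $t>0$, and $W(0,\phi)=|\phi|^2$. The extension equals $|\phi|^2$ where $|\phi|^2\ge R^2|p|$. It is locally Lipschitz, and smooth away from the origin. Put
$$G=\nabla_\phi W,\qquad s=|p|+|\phi|^2.$$
Then $G$ is continuous, and homogeneity gives
$$s/C\le W\le Cs,\qquad|\nabla_pW|\le C,\qquad|G|^2\le Cs. \tag{5}$$
Here and below, $C$ denotes a constant that may change from line to line.

Let $\hat p=p/|p|$, or any unit vector if $p=0$. For $K$ large enough,
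$$\hat p\cdot Q(\phi)+K|G|^2\ge c|p|,\qquad|\phi|^2\le|p|+K|G|^2. \tag{6}$$
On the compact set where $|p|=1$ and $|\phi|\le R$, this holds because both inequalities are strict at the zeros of $G$. Where $|\phi|^2\ge R^2|p|$, it holds because $G=2\phi$. Homogeneity covers the remaining points.

## 4 Main Results

**Theorem 4.** Consider (1).

(a) If a stationary controller exists, even without a voltage limit, then $\kappa>0$. For every sufficiently small $D>0$, its closed loop has an equilibrium, under some constant load with $|d|=D$, at which
$$|\phi|^2\ge D/\kappa.$$
This equilibrium is joined to the origin by a connected set of equilibria under loads $|d|\le D$.

(b) Let $\kappa>0$, $\gamma>1/\kappa$ and $v>0$. There is a continuous feedback $u(y,\dot y,\phi)$ with $|u|\le v$ such that, almost everywhere along every solution,
$$\dot V\le\gamma|d|-|\phi|^2-\alpha. \tag{7}$$
Here $V$ and $\alpha$ are locally Lipschitz, positive definite and radially unbounded functions of $(y,\dot y,\phi)$. In particular, the origin is globally asymptotically stable (GAS) for $d=0$, the closed loop is input-to-state stable (ISS) with respect to $d$, and
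$$\int_0^t|\phi|^2\le V|_{t=0}+\gamma\int_0^t|d|.$$

(c) No controller of any kind has loss gain below $1/\kappa_0$. If $\kappa_0>0$, the conclusions of (b) hold for every $\gamma>1/\kappa_0$ and $v>0$, provided $u$ and $V$ may also depend on a phase $\vartheta\in\mathbb R/2\pi\mathbb Z$ that runs at a state-dependent rate. Stability then refers to $(y,\dot y,\phi)$, uniformly in $\vartheta$.

Thus, for every $v>0$, the infimal loss gain is $1/\kappa$ over stationary controllers and $1/\kappa_0$ over all controllers.

*Proof.* (a) Write the closed loop as $\dot\zeta=f(\zeta,d)$. An asymptotically stable equilibrium of a continuous vector field has index $\pm1$; see [10, §52] and [3, Ch. 11]. Choose an open ball $\mathcal B$ about the origin whose closure contains no other zero of $f(\cdot,0)$. For small $D$, the compact set
$$\mathcal E=\{(\zeta,d):\ \zeta\in\overline{\mathcal B},\ |d|\le D,\ f(\zeta,d)=0\}$$
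has no point with $\zeta\in\partial\mathcal B$.

Let $\mathcal E'\ni(0,0)$ be open and closed in $\mathcal E$. Choose a relatively open $\Omega\subset\mathcal B\times\{|d|\le D\}$ with $\Omega\cap\mathcal E=\overline\Omega\cap\mathcal E=\mathcal E'$. By excision and homotopy invariance, $f(\cdot,d)$ has degree $\pm1$ on each slice of $\Omega$.

On $\overline{\mathcal B}\times\{|d|=D\}$, approximate $f$ by a smooth $\tilde f$ with regular value $0$. The zeros of $\tilde f$ in $\Omega$ form a closed $(n-1)$-manifold $M$. Its normal bundle is trivial, so its tangent bundle is stably trivial. The map $d/D:M\to S$ has degree $\pm1$, since over a regular value its degree is the signed count of the zeros of $\tilde f(\cdot,d)$.

Now $Q(\phi)+d$ is a block of components of $f$, so it is small on $M$. Hence $Q(\phi)/|Q(\phi)|$ is homotopic to $-d/D$, and $\phi|_M$ is a flux cycle for a suitable orientation. For $n=1$, take one point of $M$ over each of $\pm D$. By (3), $M$ has a point where $0<|Q(\phi)|\le\kappa|\phi|^2$.

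Letting $\tilde f\to f$, we find a point of $\mathcal E'$ with $|d|=D\le\kappa|\phi|^2$. The family of sets $\mathcal E'$ is closed under finite intersections, and its intersection is the component of $(0,0)$ in $\mathcal E$. By compactness, that component contains such a point.

(b) Choose $\varepsilon>0$ with $c=1/\gamma+2\varepsilon<\kappa$, and take $W$ from Lemma 2. By (6), for some $K_1$,
$$\hat p\cdot Q(\phi)+K_1|G|^2\ge|\phi|^2/\gamma+\varepsilon s. \tag{8}$$
For constants $\eta\in(0,1]$ and $k,\mu>0$ to be fixed, define
$$\tau=(1+|y|^6+|\dot y|^8)^{1/24},\qquad h=\frac y\tau,\qquad e=\dot y+\eta h,\qquad p=-\frac e\tau,\qquad q=\frac{\eta|h|}\tau.$$
The vector $p$ is the demanded force, and $\tau$ is a time scale that grows with the state. Set
$$T=\max\Big\{\tau,\frac{|\phi|}{2R}\Big\},\qquad u=-\frac{k\,G(p,\phi)}T,\qquad V=|e|+4\eta|h|+\mu TW(p,\phi). \tag{9}$$

Since $|y|\le\tau^4$ and $|\dot y|\le\tau^3$, we have $|p|\le2\tau^2$ and $q\le\tau^2$. By (5), $u$ is continuous and bounded. We also have $|\dot y|/\tau\le|p|+q$. Considering the largest term in $\tau^{24}$ gives $\tau^2\le C(1+|p|+q)/\eta$. Hence $r=s+q$ and $V$ are positive definite and radially unbounded.

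All derivatives below are taken almost everywhere along a solution. Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. This covers the times when $e$, $h$ or $(p,\phi)$ vanishes, and ties in the definition of $T$.

Put $a=Q(\phi)+d$ and $b=|p|+q+|a|$. From
$$\dot\tau=\frac{|y|^4\,y\cdot\dot y}{4\tau^{23}}+\frac{|\dot y|^6\,\dot y\cdot a}{3\tau^{23}}$$
we obtain
$$\tau^2|\dot\tau|\le b,\qquad|\dot h|\le2b,\qquad\tau|\dot p|\le|\dot e|+|p||\dot\tau|\le5b. \tag{10}$$
For $y\ne0$, we have $y\cdot\dot y/(\tau|y|)\le|p|-q$. Therefore
$$\frac d{dt}|h|\le\Big(1-\frac{|y|^6}{4\tau^{24}}\Big)\frac{y\cdot\dot y}{\tau|y|}+|a|\le|p|-\frac34q+|a|.$$
Together with $\frac d{dt}|e|=-\hat p\cdot(a+\eta\dot h)$, this gives
$$\frac d{dt}\big(|e|+4\eta|h|\big)\le-\hat p\cdot Q(\phi)+|d|+6\eta(|p|+|a|)-\eta q. \tag{11}$$

Next, with a constant $C_1$ independent of $\eta$, $k$ and $\mu$,
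$$\frac d{dt}(TW)\le C_1b-k|G|^2. \tag{12}$$
There are two cases.

1. If $T=\tau$, then $W\le C\tau^2$. The derivative equals $\dot\tau W+\tau\nabla_pW\cdot\dot p-k|G|^2$, and (5) and (10) apply.
2. If $T>\tau$, then $|\phi|^2>R^2|p|$. So $G=2\phi$ and $TW=|\phi|^3/(2R)$, whose derivative is $-6k|\phi|^2\le-k|G|^2$.

Take $\mu=\eta/(2C_1)$ and $k=K_1/\mu$. Then (8), (11) and (12) yield
$$\dot V\le(1+7\eta)|d|-\frac{|\phi|^2}\gamma-\varepsilon s+7\eta\big(|p|+\|Q\||\phi|^2\big)-\frac\eta2q.$$
Fix $\eta$ so small that $7\eta(1+\|Q\|+1/\gamma)+\eta/2\le\varepsilon$. Then
$$\dot V\le(1+7\eta)\big(|d|-|\phi|^2/\gamma\big)-\frac\eta2r.$$
Multiplying $V$ by $\gamma/(1+7\eta)$ gives (7).

Finally, the differential equations in (1) are invariant under
$$(y,\phi,u,d)\mapsto(\lambda^2y,\lambda\phi,\lambda u,\lambda^2d),\qquad\lambda>0. \tag{13}$$
Scaling $V$ and $\alpha$ by $\lambda^2$ preserves (7), and a small $\lambda$ gives $|u|\le v$.

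(c) Let $p_0$ minimize $\lambda_1$, and take $d=-p_0$. Then $p_0\cdot\ddot y\le\kappa_0|\phi|^2-1$. If $\dot y$ is bounded, averaging gives the lower bound.

For the construction we average over the phase, as in time-varying stabilization [5]. Let $c=1/\gamma+2\varepsilon<\kappa_0$. Choose unit vectors $b_1,\dots,b_J$ and smooth functions $\chi_j$ on $S$ such that $\sum\chi_j^2=1$ and $p\cdot Q(b_j)>c$ on the support of $\chi_j$. Put
$$g(p,\vartheta)=\sqrt2\sum_{j=1}^J\chi_j(p)\,b_j\cos j\vartheta,\qquad H=p\cdot Q(g)-(1/\gamma+\varepsilon)|g|^2-\varepsilon.$$
By orthogonality of the cosines, the mean $\bar H(p)$ of $H$ over $\vartheta$ is positive. Choose a smooth $\omega(p,\vartheta)>0$ with $\partial_\vartheta\omega=H-\bar H$. Define $W$ by (4) and extend it homogeneously.

Add $-\partial_\vartheta W$ to the left side of (8). At $|p|=1$ and $\phi=g$, the resulting inequality holds with margin $\bar H$. The argument for (6) shows that it holds everywhere for large $K_1$. Now use (9) with $\dot\vartheta=1/(\mu T)$. The only new term in $\dot V$ is $\partial_\vartheta W$, which the modified (8) absorbs. The rest of the proof of (b) is unchanged. ∎

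**Remark 5.** Part (a) is a worst-case statement, and the costly equilibrium may be unstable. It can nevertheless be reached from rest, using loads $|d|\le D$ and an arbitrarily small additive perturbation of the closed-loop equations. To see this, move slowly along a path close to the connected set of equilibria.

**Remark 6.** As observed in [12], bounded feedback cannot give ISS with respect to disturbances added to the voltage. Part (b) shows that it can for disturbances added to the force. The voltage limit does cost accuracy. Starting from rest, $|Q(\phi(t))|\le\|Q\|v^2t^2$, so a step load of size $D$ displaces the rotor by at least $D^2/(8\|Q\|v^2)$ under any controller.

To include flexible modes and gyroscopic coupling, replace (1) by
$$\dot x=Ax+B\big(Q(\phi)+d\big),\qquad\dot\phi=u,\qquad|u|\le v. \tag{14}$$
Call the rotor *floating* if $Ax+Ba=0$ implies $a=0$, so that the magnets alone must balance a constant load.

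**Theorem 7.** For a floating rotor, Theorem 4(a) holds for (14).

Conversely, let $(A,B)$ be stabilizable, let $A$ have no eigenvalue with positive real part, and let $\kappa>0$. For each $\gamma>1/\kappa$ there is $D_0>0$ with the following property. For every $v>0$, some continuous feedback $u(x,\phi)$ with $|u|\le v$ makes the origin GAS for $d=0$. Under this feedback, all solutions with $\|d\|_\infty\le D_0v^2$ are bounded and satisfy (2).

*Proof.* For a floating rotor, $Q(\phi)+d$ is a linear function of $\dot x$. This is all that the proof of Theorem 4(a) uses about the plant.

For the converse, split off the Hurwitz part of $A$, which inherits stability and boundedness from its input $a=Q(\phi)+d$. If nothing remains, take $u=-v\phi/\max\{1,|\phi|\}$. Otherwise we may assume that $(A,B)$ is controllable, of dimension $\nu$, with purely imaginary spectrum.

We use the scheduled low-gain method [15, 21]. For $0<\ell\le1$, let
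$$P_\ell=\Big(\int_0^\infty e^{-\ell t}e^{-At}BB^\top e^{-A^\top t}\,dt\Big)^{-1}.$$
Writing $P=P_\ell$ and $P'=dP/d\ell$, we have
$$A^\top P+PA=PBB^\top P-\ell P,\qquad\operatorname{tr}B^\top PB=\nu\ell,\qquad0<\ell P'\le CP,\qquad A^\top PA\le CP. \tag{15}$$
The two identities and $P'>0$ follow from the integral. Since $\det P_\ell$ is positive and rational in $\ell$, we have $\operatorname{tr}(P^{-1}P')=(\log\det P)'\le C/\ell$, which gives the third relation. For the fourth, $\tilde A=P^{1/2}AP^{-1/2}$ has bounded symmetric part by the two identities, and
$$\operatorname{tr}\tilde A^\top\tilde A=\tfrac12\operatorname{tr}\big[(\tilde A+\tilde A^\top)^2\big]-\operatorname{tr}A^2.$$

Let $\ell(x)$ be the largest $\ell\le1$ with $\ell x^\top P_\ell x\le1$. It is locally Lipschitz by the implicit function theorem. With $P=P_{\ell(x)}$, put
$$V_0=x^\top Px,\qquad\rho^2=\ell V_0=\min\{1,V_0\},\qquad z=-B^\top Px.$$
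Then $V_0$ is positive definite and radially unbounded, and $|z|^2\le\nu\rho^2$.

Where $\ell<1$, we have $V_0=1/\ell$ and $\dot\ell=-\ell^2\dot V_0$. Hence
$$\dot V_0=\sigma\Lambda,\qquad\Lambda=-\rho^2+|z|^2-2z\cdot a.$$
Here $\sigma=1$ if $\ell=1$, and $\sigma=(1+\ell^2x^\top P'x)^{-1}\in[1/C,1]$ otherwise. By (15), $|B^\top PAx|\le C\rho$ and $|B^\top P'x|\le C/\ell$. Since $\rho=1$ where $\ell<1$, it follows that
$$|\dot z|\le C(\rho+|a|). \tag{16}$$

Choose $c\in(1/\gamma,\kappa)$ and $L>0$ with $c_1=c^2-c/L>\gamma^{-2}$. Take $W$ from Lemma 2, and set
$$p=Lz,\qquad R_2=R\sup_x|p|^{1/2},\qquad u=-\frac{k\,G(p,\phi)}{\max\{1,|\phi|/R_2\}}.$$
This feedback is continuous and bounded. For $|\phi|\ge R_2$ it equals $-2kR_2\phi/|\phi|$. So every solution enters the invariant set $|\phi|\le R_2$ in finite time, and there $u=-kG$.

By (6), we have $p\cdot Q\ge c|p|^2-Ks|G|^2$ and $|\phi|^4\le|p|^2+Ks|G|^2$. With $2c|p||d|\le c^2|p|^2+|d|^2$, these give
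$$cL\Lambda\le|d|^2-cL\rho^2-c_1|\phi|^4+Cs|G|^2.$$
By (5) and (16), with $C$ independent of $k$,
$$\frac d{dt}W^2\le C\big(\rho^2+|\phi|^4+|d|^2\big)-ks|G|^2/C.$$
Let $V=cLV_0+\mu W^2$. Taking $\mu$ small and then $k$ large, we obtain, for some $\varepsilon>0$,
$$\dot V\le(1+\varepsilon)\,\sigma\,\big(|d|^2-\gamma^{-2}|\phi|^4-\varepsilon\rho^2\big). \tag{17}$$
This proves GAS for $d=0$.

The function $\gamma^{-2}|\phi|^4+\varepsilon\rho^2$ has a positive lower bound on $\{V\ge cL/2\}$. So for small loads, every solution enters and stays in $\{V\le cL/2\}$, where $\sigma=1$. Integrating (17) and applying the Cauchy–Schwarz inequality gives (2). The scaling (13), with $x$ in place of $y$, gives the voltage bound $v$ and the load threshold $D_0v^2$. ∎

## 5 Numerical Example

Consider a radial bearing with $N\ge3$ identical poles at angles $\theta_j=2\pi j/N$. Flux conservation and the normalized force law read
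$$\sum_j\phi_j=0,\qquad Q(\phi)=\sum_j\phi_j^2e^{i\theta_j}\in\mathbb C=\mathbb R^2.$$
Write $\phi_j=N^{-1/2}\sum_{k=1}^{N-1}a_ke^{ik\theta_j}$, with $a_{N-k}=\bar a_k$. Then $|\phi|=|a|$ and $Q=\sum_{k=1}^{N-2}a_k\bar a_{k+1}$. For $p=e^{i\theta}$, the substitution $a_k=e^{i(N/2-k)\theta}b_k$ gives
$$p\cdot Q=\operatorname{Re}\sum_{k=1}^{N-2}b_k\bar b_{k+1},\qquad b_{N-k}=\bar b_k.$$

The eigenvalues are therefore $\lambda_l=\cos(l\pi/N)$ for $1\le l\le N-1$, independently of $\theta$. The eigenvectors are $b_k=i^{l-1}\sin(kl\pi/N)$. The corresponding unit flux vectors satisfy
$$f_l(\theta+2\pi)=(-1)^Nf_l(\theta).$$
Thus $\kappa_0=\cos(\pi/N)$, and Lemma 1(iii) gives
$$\kappa=\begin{cases}\cos(\pi/N),&N\text{ even},\\ \max\{0,\cos(2\pi/N)\},&N\text{ odd}.\end{cases}$$
The infimal loss gains are as follows.

| Poles $N$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| All controllers, $1/\kappa_0$ | 2.000 | 1.414 | 1.236 | 1.155 | 1.110 | 1.082 |
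| Stationary controllers, $1/\kappa$ | $\infty$ | 1.414 | 3.236 | 1.155 | 1.604 | 1.082 |

Nearly optimal stationary feedbacks come from (4) and (9). The section is $f_1$ for even $N$, and $\cos(\theta/2)f_1+\sin(\theta/2)f_2$ for odd $N\ge5$.

Since $\lambda_1$ is constant, $Q(f_1(\theta))=\kappa_0e^{i\theta}$. Each constant load can thus be carried at loss $|d|/\kappa_0$. For odd $N$, however, the best flux returns with its sign reversed when the load turns once, and a stationary controller must pass through a less efficient flux pattern. With five poles, this multiplies the worst-case loss by $(3+\sqrt5)/2\approx2.618$. With three poles, it rules out stationary stabilization of the unloaded rotor.

## 6 Conclusion

For the rigid-rotor model, we found the exact infimal loss gain of every quadratic magnetic actuator, both over stationary controllers and over all controllers. Both values can be approached with arbitrarily small voltage and with ISS. The stationary value also governs small loads for floating linear rotors that are stabilizable and have no exponentially growing mode.

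Our feedbacks use the full state and are not Lipschitz at the origin. For three or more axes, Lemma 1 bounds $\kappa$ but does not evaluate it in general. Computing it in those cases, and accounting for the finite air gap, remain open.
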